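# Uniqueness and stability of continuous dictionaries for sparse coding: the threshold $d+1/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness theorems for sparse coding assume a finite set of generating features, yet many features vary continuously. We study signals that superpose $k\ge2$ atoms from an unknown compact $d$-dimensional manifold. We assume that the atoms are drawn independently from one distribution, that atoms and coefficients have a joint density, and that the drawn atoms and their first two derivatives are almost surely linearly independent. We prove that any dictionary of $m$ atoms that codes most signals with $k$ terms and error $\varepsilon$ comes within $O(m^k\varepsilon^{kd+1})$ of most true atoms, with an extra logarithm when $d=1$. Nothing is assumed about the learned atoms or their coefficients, and the bound is sharp up to that logarithm. In the exact problem, a compact dictionary of Minkowski dimension below $d+1/k$ must contain almost every true atom, while one of dimension $d+1/k$ can avoid the manifold entirely. We also prove code recovery and finite-sample guarantees. The constants depend on the generating model and are not explicit.

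## I. Introduction

Sparse coding explains each signal in a dataset as a combination of a few atoms from a learned dictionary [1]. The atoms are then commonly read as features of the process that produced the data. Often those features form continuous families: an edge has a position and an orientation, and a spike has an arrival time. Learned dictionaries have accordingly been interpreted as discrete samples of a manifold of features, both in vision [2] and in the study of neural networks by sparse autoencoders [3], [4]. We ask when accurate reconstruction forces this interpretation to be correct.

Fix integers $k\ge2$ and $d\ge1$. Let $A=-A$ be a compact $C^2$ submanifold of dimension $d$ in the unit sphere of $\mathbb R^n$. It may be disconnected or have boundary. Signals are generated as

$$y=c_1a_1+\cdots+c_ka_k,\tag{1}$$

where $(a_1,\dots,a_k,c)$ has a probability density on $A^k\times\mathbb R^k$. A *dictionary* is any set $B$ of unit vectors. An *$\varepsilon$-code* of $y$ in $B$ consists of $b_1,\dots,b_k\in B$ and $x\in\mathbb R^k$ with

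$$\Big|y-\sum_{j=1}^k x_jb_j\Big|\le\varepsilon .$$

Repeated atoms and zero coefficients are allowed. We write $\operatorname{dist}(a,B)$ for the distance from $a$ to $B\cup-B$.

**Problem 1.** *Suppose most signals have an $\varepsilon$-code in a dictionary $B$ of $m$ atoms. For which $m$ and $\varepsilon$ must $B$ recover $A$, and how accurately?*

For finite $A$, uniqueness was established under the spark condition, which asks that any $2k$ atoms be independent [5], [6]; see also [8]. Our starting point is the work of Garfinkle and Hillar [7], who proved that recovery is stable, with error linear in the noise. They use the pigeonhole principle to match subspaces spanned by true atoms with subspaces spanned by learned atoms, and then intersect these subspaces. Their guarantees need the learned dictionary either to have fewer than twice the true number of atoms or to satisfy the spark condition itself. The recent results [9], [10] also concern finite dictionaries, and impose restricted isometry conditions on the learned one.

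These arguments do not reach Prob. 1. There is now a continuum of true subspaces, so the pigeonhole step fails. Replacing $A$ by a net does not help, since the conditioning of a net degenerates as it is refined.

Work on continuous features has addressed other questions. Off-the-grid compressed sensing [11] and the generic uniqueness theorem of [12] recover codes in a *given* dictionary. The scaling analysis of [3] assumes that each learned atom belongs to one feature. In [4], tiling of manifolds is shown to be possible and is observed in experiments. To our knowledge, no earlier theorem forces an unconstrained dictionary to recover an unknown manifold from superpositions.

We distinguish full recovery of a code from total failure.

**Definition 1.** A code of the signal (1) is **$\delta$-faithful** if, after reordering its terms and negating some pairs $(b_j,x_j)$, we have $|b_j-a_j|\le\delta$ and $|x_j-c_j|\le\delta$ for all $j$. It is **$\delta$-blind** if $|b_j\pm a_i|>\delta$ for all $i,j$ and both signs.

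Sec. II states the results. Sec. III derives the main theorem from two lemmas, and Sec. IV discusses its scope. The lemmas are proved in Appendix A and the other results in Appendix B.

## II. Results

Our substitute for the spark condition involves derivatives. It is the analogue of Chen's strong identifiability condition for mixture models [14].

**Definition 2.** A tuple $(a_1,\dots,a_k)\in A^k$ is **regular** if, for local parametrizations $\varphi_i$ of $A$ around $a_i$, the $k\binom{d+2}{2}$ vectors

$$\varphi_i,\qquad \partial_p\varphi_i,\qquad \partial_p\partial_q\varphi_i\quad(p\le q)$$

are linearly independent at these points. The model (1) is **regular** if the drawn tuple is almost surely regular.

The definition does not depend on the parametrizations. If $A$ is real analytic and connected up to sign, one regular tuple makes every model on $A$ regular, because the relevant Gram determinant is analytic. Here are two examples.

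- *Any analytic curve that is connected up to sign and spans at least $3k$ dimensions.* Choose the points one at a time. After projecting away the vectors already chosen, the curve still spans three dimensions, so some $3\times3$ Wronskian is not identically zero.
- *The signed translates of a band-limited periodic waveform in $d$ variables,* provided its Fourier coefficients are nonzero on $\{-L,\dots,L\}^d$ with $2L+1\ge3k$. This follows from trigonometric Hermite interpolation in each variable.

For $\gamma,\lambda>0$, put

$$\psi_\gamma(\lambda)=\begin{cases}\lambda^{-1},&\gamma>1,\\ \lambda^{-1}\log(2+\lambda),&\gamma=1,\\ \lambda^{-\gamma},&\gamma<1.\end{cases}$$

**Theorem 1.** *Fix a regular model and $\tau>0$. There is a constant $C$ such that the following holds for all $\varepsilon,\delta\in(0,1]$ and every dictionary $B$ of $m$ atoms. With $K=m\varepsilon^d$,*

$$\Pr[y\text{ has an }\varepsilon\text{-code in }B]\le\tau+CK^k,\tag{2}$$

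$$\Pr[y\text{ has a }\delta\text{-blind }\varepsilon\text{-code in }B]\le\tau+CK^k\,\psi_d(\delta/\varepsilon),\tag{3}$$

$$\Pr[y\text{ has an }\varepsilon\text{-code in }B\text{ that is not }\delta\text{-faithful}]\le\tau+CK^k\,\psi_{d/2}(\delta/\varepsilon).\tag{4}$$

An $\varepsilon$-net of $A$ has about $\varepsilon^{-d}$ atoms, and (2) shows that no dictionary can use substantially fewer. Thus $K$ measures how oversized $B$ is. When $K$ is bounded, (4) says that for most signals *every* $\varepsilon$-code is $O(\varepsilon)$-faithful. This is the linear stability of [7], now for a continuum of atoms and a learned dictionary oversized by any constant factor.

The theorem also allows $K$ to grow, which gives our answer to Prob. 1.

**Corollary 1 (Stability).** *Fix $\eta\in(0,1)$ and a regular model whose atoms $a_i$ are independent with common law $\sigma$. There is a constant $C$ such that, whenever $y$ has an $\varepsilon$-code in an $m$-atom dictionary $B$ with probability at least $1-\eta^k/2$,*

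$$\operatorname{dist}(a,B)\le C\,m^k\varepsilon^{kd+1}\,\ell\tag{5}$$

*for all $a\in A$ outside a set of $\sigma$-measure at most $\eta$. Here $\ell=1$ if $d\ge2$, and $\ell=\log(2+m\varepsilon)$ if $d=1$.*

For exact codes, dimension replaces the number of atoms. If $\mathcal N(\varepsilon)$ is the covering number of a set, its lower and upper Minkowski dimensions are the lower and upper limits of $\log\mathcal N(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

**Corollary 2 (Uniqueness).** *Take a model as in Cor. 1. Let $B$ be a compact dictionary of lower Minkowski dimension $D$ in which $y$ almost surely has an exact code.*

*(a) If $D<d+1/k$, then $B\cup-B$ contains the support of $\sigma$.*

*(b) If $D<d+\min(1,d/2)/k$, then almost surely the true code is the only exact code of $y$, up to order and signs.*

In particular, both conclusions hold when $B$ is a compact $d$-dimensional manifold of any volume. The next theorem shows that the fractional threshold is real for every manifold. Its hypothesis $n>2d+2$ is automatic if a regular tuple exists.

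**Theorem 2 (Sharpness).** *Suppose $n>2d+2$.*

*(a) There is $C=C(A,k)$ such that, for all $0<\varepsilon\le\delta\le1$, some dictionary of at most $C\varepsilon^{-d}(\delta/\varepsilon)^{1/k}$ atoms lies at distance at least $\delta/C$ from $A$ and gives a $C\varepsilon$-code to every signal with $\max_i|c_i|\le1$.*

*(b) Some compact dictionary of upper Minkowski dimension at most $d+1/k$ is disjoint from $A$ and codes every signal exactly.*

The dictionaries in (a) have $m^k\varepsilon^{kd+1}=O(\delta)$. So (5) is optimal over the whole range from $\delta=\varepsilon$ to $\delta=1$, apart from the logarithm for curves.

We turn to finite data. For $\beta\ge1$, let $\mathcal F(\beta,R)$ be the class of unions of at most $R$ images of maps from $[0,1]^d$ to the unit sphere, each of Hölder $C^\beta$ norm at most $R$.

**Theorem 3 (Finite samples).** *Fix a model and $\eta$ as in Cor. 1, and fix $\beta,R\ge1$. Suppose $N$ independent signals are observed with arbitrary errors of norm at most $\varepsilon$. There is a constant $C$, independent of $N,m,\varepsilon$, such that each of the following holds with probability at least $1-e^{-N/C}$.*

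*(a) If $N\ge Cm\log(2m)$, every $m$-atom dictionary that gives $\varepsilon$-codes to all observations satisfies the conclusion of Cor. 1.*

*(b) Every $B\in\mathcal F(\beta,R)$ that gives $\varepsilon$-codes to all observations, with coefficients bounded by $R$, satisfies*

$$\operatorname{dist}(a,B)\le C\,(\varepsilon+N^{-\beta/d})$$

*outside a set of $\sigma$-measure at most $\eta$.*

*The rate $N^{-\beta/d}$ cannot be improved when $\eta<1/2$, $\beta\ge2$, $A$ is $C^\beta$, $c$ is bounded, and $R$ is sufficiently large.*

The signals occupy a set of dimension $k(d+1)$, yet the exponent $\beta/d$ is the one known for estimating a manifold from direct samples [15].

Finally, the ordinary spark condition cannot replace regularity. Take $k=2$ and

$$A=\{(\cos s,\sin s,\cos3s,\sin3s)/\sqrt2\}.$$

A nonzero binary cubic has at most three projective roots, counted with multiplicity. Hence any four atoms that are distinct up to sign are independent, and (1) is almost surely a local diffeomorphism into $\mathbb R^4$. A sufficiently small rotation of $A$ therefore codes $y$ exactly with probability near one. A generic such rotation is disjoint from $A$, so its fine nets violate (3).

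## III. Proof of Theorem 1

By Terracini's lemma, the tangent space to the set of signals is constant along the span of the true atoms. Second derivatives can be used to detect those spans, an idea familiar from the theory of secant varieties [13]. Since $B$ has no geometric structure, we use this idea through a counting argument. A tuple of learned atoms whose span is far from tangent codes few signals. Tuples that are nearly tangent but give wrong codes turn out to be rare.

**Local coordinates.** Fix an interior regular tuple and a coefficient vector with no zero entry. A *patch* around this point is a parameter set $U\times V$. Here $U=U_1\times\dots\times U_k$ is a product of closed balls of diameter at most $1$ in the charts $\varphi_i$, and $V$ is a closed box on which no $c_i$ vanishes. The symbols $O$, $\lesssim$ and $\gtrsim$ hide constants that depend on the patch and remain valid when it is shrunk.

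On a small patch, the map $\Phi(s,c)=\sum_ic_i\varphi_i(s_i)$ is bi-Lipschitz, because its derivative is injective. Regularity also gives

$$\Big|\sum_i\big(\alpha_i\varphi_i+D\varphi_i\,v_i+\langle D^2\varphi_i,Q_i\rangle\big)\Big|\gtrsim\max_i\big(|\alpha_i|+|v_i|+|Q_i|\big)\tag{6}$$

at every $s\in U$, for all scalars $\alpha_i$, vectors $v_i\in\mathbb R^d$ and symmetric matrices $Q_i$. Let $\omega$ be the largest oscillation of $D^2\varphi_i$ on $U_i$. We shrink the patch until $\omega$ is small relative to the implied constants.

Let $T_s$ be the span of the $\varphi_i(s_i)$ and their first derivatives. Every vector $b$ has a unique decomposition

$$b=\sum_i\big(\alpha_i\varphi_i(s_i)+D\varphi_i(s_i)v_i\big)+e,\qquad e\perp T_s.\tag{7}$$

The components $\alpha_i(b,s)$, $v_i(b,s)$ and $e(b,s)$ are linear in $b$ and are $O(|b|)$.

**Definition 3.** The **tilt** of an $\varepsilon$-code of $\Phi(s,c)$ is

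$$\nu=\max\Big\{\varepsilon,\ \max_j|e(b_j,s)|,\ \max_j\frac{\varepsilon}{|x_j|}\Big\}\in[\varepsilon,\infty].$$

The following lemma plays the role of the combinatorial matrix lemma of [7].

**Lemma 1 (Main Lemma).** *There are constants $\kappa\in(0,1)$ and $C_0$ with the following property. For each $\varepsilon\in(0,1]$, every unit vector $b$ can be assigned a set $Z(b)\subseteq U$ of at most $C_0$ points, called its anchors. For any $\delta\in(0,1]$ and any $\varepsilon$-code of $\Phi(s,c)$ with tilt $\nu\le\kappa^2\delta$, there are $z^j\in Z(b_j)$ such that the $k\times k$ matrix $h_{ji}=|z^j_i-s_i|$ satisfies:*

*(a) If the code is not $\delta$-faithful, some column has two entries at most $C_0\sqrt{\nu/\delta}$.*

*(b) If the code is $\delta$-blind, then some column has two entries at most $C_0\nu/\delta$, or at least $k+2$ entries are at most $C_0\sqrt{\nu/\delta}$.*

**Lemma 2.** *Fix unit vectors $b_1,\dots,b_k$ and $\varepsilon,t\in(0,1]$. The set of $(s,c)\in U\times V$ for which $\Phi(s,c)$ has an $\varepsilon$-code with these atoms and tilt at least $t$ has Lebesgue measure $O(\varepsilon^{kd+1}/t)$.*

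*Proof of Thm. 1.* After discarding probability $\tau/2$, we may assume that the parameters lie in finitely many patches and that the density is bounded. It therefore suffices to bound Lebesgue measure on one patch, outside a set of arbitrarily small measure.

Apply Lem. 2 with $t=\varepsilon$ and sum over the $m^k$ tuples of atoms. This gives (2). Put $\lambda=\delta/\varepsilon$. If $\lambda<1$, then (3) and (4) follow from (2), so assume $\lambda\ge1$.

*Step 1: removing crowded parameters.* For $I\subseteq[k]$ with $|I|\in\{1,2\}$, let $\mu_I$ be the measure on $\mathbb R^{d|I|}$ that has a unit mass at $z_I=(z_i)_{i\in I}$ for each $b\in B$ and $z\in Z(b)$. Its total mass is at most $C_0m$. Use the norm $\max_{i\in I}|z_i|$ on this space. For $H\ge1$, call $s\in U$ *light* if

$$\mu_I\big(\text{ball}(s_I,r)\big)\le Hm\,r^{d|I|}\qquad\text{for all such }I\text{ and all }r>0.$$

By the weak-type Hardy–Littlewood maximal inequality, the points that are not light have measure $O(1/H)$. Choose $H$ so that, over all patches, they have probability at most $\tau/2$. This choice is independent of $B$, $\varepsilon$ and $\delta$. From now on $s$ is light, and constants may depend on $H$.

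*Step 2: counting tuples.* Say that $b,b'\in B$ are *$(I,r)$-linked* if they have anchors $z,z'$ with $z_I$ and $z'_I$ both within $r$ of $s_I$, for some light $s$.

Each $b$ is $(I,r)$-linked to $O(mr^{d|I|})$ atoms, counting itself if applicable. Indeed, for each anchor $z$ of $b$, fix one light $s$ with $s_I$ within $r$ of $z_I$, if there is one. Every anchor $z'$ linked through $z$ has $z'_I$ within $3r$ of this $s_I$.

Consequently, only $O(m^kr^d)$ tuples can have two entries $h_{ji}\le r$ in one column.

Suppose instead that $k+2$ entries are at most $r$. Then there are two different ways to choose a column and a pair of such entries in it. If both choices use the same pair of rows, the corresponding atoms are $(I,r)$-linked with $|I|=2$. Otherwise two different pairs of rows are linked with $|I|=1$. These two pairs form a forest, so the atoms can be chosen one at a time, gaining a factor $O(r^d)$ twice. In both cases there are $O(m^kr^{2d})$ tuples.

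*Step 3: summing over the tilt.* Call a code *bad* if it is $\delta$-blind when proving (3), or not $\delta$-faithful when proving (4). Set $\gamma=d$ or $\gamma=d/2$, respectively.

By Lem. 2, the parameters having a code of tilt above $\kappa^2\delta$ have measure

$$O(m^k\varepsilon^{kd+1}/\delta)=O(K^k/\lambda).$$

Group the remaining bad codes by $\nu\in[t,2t)$, where $t=2^l\varepsilon\le\delta$ and $l\ge0$. By Lem. 1 and Step 2, each group uses $O(m^k(t/\delta)^\gamma)$ tuples. By Lem. 2, each tuple contributes measure $O(\varepsilon^{kd+1}/t)$. The total measure is therefore

$$\lesssim K^k\Big(\frac1\lambda+\sum_{1\le2^l\le\lambda}2^{-l}\big(2^l/\lambda\big)^\gamma\Big)\lesssim K^k\psi_\gamma(\lambda).\qquad\square$$

## IV. Discussion

Our results separate two scaling exponents. Take a model as in Cor. 1 with bounded coefficients. The best root mean square error achievable with $m$ atoms is of order $m^{-1/d}$. By Cor. 1 and Markov's inequality, any sequence of dictionaries with error $O(m^{-\rho})$, where

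$$\rho>\frac{1}{d+1/k},$$

has $\operatorname{dist}(a,B)\to0$ in probability. By Thm. 2, error $O(m^{-1/(d+1/k)})$ is possible for dictionaries that stay a fixed distance from every true atom.

Within this model, then, reconstruction error certifies feature recovery even when it is polynomially worse than optimal. The conclusion does not depend on how the codes are computed. For instance, it applies to a sparse autoencoder with $k$ active units and no decoder bias.

There are limits to what we have shown. The learned codes have the true sparsity $k$. The constants depend on the model, and we give no efficient algorithm. Regularity fails for families whose first two derivatives obey a linear relation, such as Gaussians of variable position and width. For curves, we do not know whether the logarithm in (5) is needed, or whether the exponent in (4) is optimal.

## Appendix A: Combinatorial matrix analysis

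This appendix proves Lem. 2, constructs the anchors, and then proves Lem. 1. We use Taylor's formula in the following form, where $\varphi=\varphi_i$ and the right side is evaluated at $s_i$:

$$\begin{aligned}\alpha\varphi(s_i+h)+D\varphi(s_i+h)v={}&\alpha\varphi+D\varphi\,(\alpha h+v)+D^2\varphi\,(\alpha h/2+v,\,h)\\&+O\big(\omega(|\alpha||h|^2+|v||h|)\big).\end{aligned}\tag{8}$$

*Proof of Lem. 2.* Since $\Phi$ is bi-Lipschitz, the preimage of a ball of radius $O(\varepsilon)$ has measure $O(\varepsilon^{kd+k})$. It is enough to cover the signals in question by $O(\varepsilon^{1-k}/t)$ such balls. All of these signals lie within $\varepsilon$ of a bounded part of $P=\operatorname{Span}\{b_1,\dots,b_k\}$. This settles the case $t\le\varepsilon$.

Let $t>\varepsilon$. Then for some $j$, which we may fix, either $|x_j|\le\varepsilon/t$ or $|e(b_j,s)|\ge t$.

In the first case, the reconstruction is a bounded vector in the span of the other atoms, plus a multiple of $b_j$ of length at most $\varepsilon/t$. Such vectors are covered by $O(\varepsilon^{1-k}/t)$ balls.

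In the second case, choose $O(\varepsilon^{1-k})$ lines parallel to $b_j$ that pass within $\varepsilon$ of every point in the bounded part of $P$. On each line, mark the points within $2\varepsilon$ of a signal $\Phi(s,c)$ with $|e(b_j,s)|\ge t$. We claim that among any three marked points, two are within $O(\varepsilon/t)$ of each other. The marked points then lie in two intervals of length $O(\varepsilon/t)$, so $O(1/t)$ balls per line suffice.

To prove the claim, let $y=\Phi(s,c)$ correspond to the middle point. Write the other two signals as

$$y^\pm=\Phi(s+h^\pm,c^\pm)=y\pm u^\pm b_j+O(\varepsilon),\qquad u^\pm>0.$$

Then

$$u^+y^-+u^-y^+-(u^++u^-)y=O\big(\varepsilon(u^++u^-)\big).$$

Expand the left side at $s$ using (8). Its second-order coefficients are

$$Q_i=\tfrac12\big(u^+c_i^-\,h_i^-(h_i^-)^\top+u^-c_i^+\,h_i^+(h_i^+)^\top\big).$$

The numbers $c_i^-$ and $c_i^+$ have the same sign and are bounded away from zero, so there is no cancellation in the trace of $Q_i$. Apply (6) and absorb the Taylor remainder, using that $\omega$ is small. This gives

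$$u^+|h^-|^2+u^-|h^+|^2\lesssim\varepsilon(u^++u^-).$$

By symmetry, suppose $u^-\le u^+$. Then $|h^-|^2\lesssim\varepsilon$, so $y^-$ is within $O(\varepsilon)$ of $T_s$. Since $y\in T_s$, we obtain $u^-|e(b_j,s)|\lesssim\varepsilon$. Hence $u^-\lesssim\varepsilon/t$. $\square$

A vector can be close to $T_s$ for several well-separated values of $s$. The next lemma shows that boundedly many points account for all of them.

**Lemma 3.** *For every $b\in\mathbb R^n$ and $\varepsilon>0$ there is a set $Z(b)\subseteq U$, of size bounded in terms of $k$, such that for each $s\in U$ some $z\in Z(b)$ satisfies*

$$|\alpha_i(b,s)|\,|s_i-z_i|^2+|v_i(b,s)|\,|s_i-z_i|\lesssim|e(b,s)|+\varepsilon\quad\text{for all }i.\tag{9}$$

*Proof.* Let $\Delta(s,z)$ be the maximum over $i$ of the left side of (9), and put $W(s)=|e(b,s)|+\varepsilon$. For a large constant $\Lambda$, call $s$ and $s'$ *far* if

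$$\Gamma:=\max\{\Delta(s,s'),\Delta(s',s)\}>\Lambda\,(W(s)+W(s')).$$

We first show that a set of pairwise far points has bounded size.

Take a far pair. By symmetry, assume $\Gamma=\Delta(s',s)$, with the maximum attained at the index $i$. Put $h=s_i'-s_i$. Let $(\alpha,v)$ and $(\alpha',v')$ be the $i$th components in (7) at $s$ and at $s'$. Thus

$$\Gamma=|\alpha'||h|^2+|v'||h|>0.$$

Subtract the two decompositions of $b$ and expand at $s$ using (8). The remainders and the terms $e$ total $O((\omega+1/\Lambda)\Gamma)$. The symmetric part of a matrix $uh^\top$ has Frobenius norm at least $|u||h|/\sqrt2$. So for small $\omega$ and large $\Lambda$, (6) gives

$$|\alpha'-\alpha|+|\alpha'h+v'-v|+|h|\,|\alpha'h/2+v'|\le\xi\Gamma,\qquad\xi=\tfrac1{100}.\tag{10}$$

The bound on the third term implies $|v'|\le|\alpha'||h|$. Hence $\alpha'\neq0$ and $\Gamma\le2|\alpha'||h|^2$. Since $|h|\le1$, (10) now yields

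$$|\alpha-\alpha'|\le2\xi|\alpha'|,\qquad|v'+\alpha'h/2|\le2\xi|\alpha'||h|,\qquad|v-\alpha h/2|\le5\xi|\alpha'||h|.$$

Define $\pi_i(s)=s_i+2v_i(b,s)/\alpha_i(b,s)$ whenever the denominator is nonzero. We have shown that $s_i\ne s_i'$ and

$$|\pi_i(s)-s_i'|\le\tfrac19|s_i-s_i'|,\qquad|\pi_i(s')-s_i|\le\tfrac19|s_i-s_i'|.\tag{11}$$

This conclusion is symmetric in $s$ and $s'$. Color each far pair by an index $i$ for which it holds.

There is no monochromatic triangle. Indeed, suppose $s,s',s''$ form one of color $i$, labeled so that $L=|s_i-s_i'|>0$ is the largest of the three distances in that coordinate. By (11), both $s_i$ and $s_i'$ are within $L/9$ of $\pi_i(s'')$, which is impossible. Ramsey's theorem now bounds the size of any pairwise far set in terms of $k$.

Construct $Z(b)$ greedily. Among the points far from all those already chosen, select one at which $W$ is at most twice its infimum over these candidates. The process ends after boundedly many steps.

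Given $s$, let $z$ be the first selected point that is not far from $s$. When $z$ was selected, $s$ was a candidate, so $W(z)\le2W(s)$. Therefore $\Delta(s,z)\le3\Lambda W(s)$. $\square$

*Proof of Lem. 1 (Main Lemma).* Choose $z^j\in Z(b_j)$ by Lem. 3. Write $\alpha_{ji},v_{ji},e_j$ for the components of $b_j$ in (7), and $a_i=\varphi_i(s_i)$. Call the position $(j,i)$

- *active* if $|\alpha_{ji}|+|v_{ji}|\ge\kappa\delta$;
- *steep* if $|v_{ji}|\ge\kappa\delta/(2k)$.

Since $|e_j|+\varepsilon\le2\nu$ and $\nu\le\delta$, (9) shows that active positions have $h_{ji}\le C_0\sqrt{\nu/\delta}$ and steep positions have $h_{ji}\le C_0\nu/\delta$. Here $C_0$ depends on $\kappa$. The implied constants below do not, and $\kappa$ is chosen small relative to them.

Taking components of the code gives

$$\sum_jx_j\alpha_{ji}=c_i+O(\varepsilon),\qquad\sum_jx_jv_{ji}=O(\varepsilon),\qquad\sum_jx_je_j=O(\varepsilon).\tag{12}$$

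The bound on the tilt gives

$$\varepsilon\le\kappa^2\delta,\qquad|e_j|\le\kappa^2\delta,\qquad\varepsilon\le\nu|x_j|\le\kappa^2\delta|x_j|.\tag{13}$$

In particular, $X=\max_j|x_j|\gtrsim1$. Every row has an active position, because $|b_j|=1$. If $(j,i)$ is the only one in its row, then

$$b_j=\alpha_{ji}a_i+D\varphi_i\,v_{ji}+O(\kappa\delta),\qquad\text{so}\qquad\min_\pm|b_j\pm a_i|\lesssim|v_{ji}|+\kappa\delta.\tag{14}$$

*Part (a).* Suppose no column has two active positions. We show that the code is faithful.

After reordering the rows, the active positions are exactly the diagonal ones. By (12),

$$x_j\alpha_{jj}=c_j+O(\kappa\delta X),\qquad x_jv_{jj}=O(\kappa\delta X).$$

By (14), $|\alpha_{jj}|+|v_{jj}|\gtrsim1$. Choosing $j$ with $|x_j|=X$ gives $X\lesssim1+\kappa X$, so $X\lesssim1$. The first equation now gives $|x_j|\gtrsim1$ for every $j$, and the second gives $v_{jj}=O(\kappa\delta)$.

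After changing signs, (14) yields $\alpha_{jj}=1+O(\kappa\delta)$ and $b_j=a_j+O(\kappa\delta)$. Hence also $x_j=c_j+O(\kappa\delta)$. For small $\kappa$, the code is $\delta$-faithful.

*Part (b).* Let the code be $\delta$-blind. We may assume that there are at most $k+1$ active positions and that no column has two steep positions, since otherwise we are done. By (14) and blindness,

$$|v_{ji}|\gtrsim\delta\quad\text{whenever }(j,i)\text{ is the only active position in row }j.\tag{15}$$

Reorder the rows so that $|x_1|=X$. Suppose $|v_{1i}|\ge\kappa\delta$ for some $i$. Then (12) and (13) give $\sum_{j>1}|v_{ji}|\ge\kappa\delta/2$, so column $i$ has two steep positions, contrary to assumption. Thus $|v_{1i}|<\kappa\delta$ for all $i$.

By (15), row $1$ has at least two active positions. It therefore has exactly two, and every other row has exactly one.

For $j>1$, let $(j,i)$ be that position. It is steep by (15), so no other position in column $i$ is steep. The second equation in (12) gives $|x_j|\delta\lesssim\kappa\delta X$, that is, $|x_j|\lesssim\kappa X$. Hence

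$$X=|x_1b_1|\lesssim1+\kappa X,$$

and so $X\lesssim1$. The first equation in (12) now reads $x_1\alpha_{1i}=c_i+O(\kappa)$ for every $i$. All $k$ positions in row $1$ are therefore active, which forces $k=2$.

In this last case, let $(2,i)$ be the active position of row $2$. We have $1\lesssim|x_1|\lesssim1$ and $|v_{2i}|\gtrsim\delta$. From (12) and (13),

$$|v_{1i}|\gtrsim|x_2|\,\delta,\qquad|e_1|+\varepsilon\lesssim|x_2|\,\nu.$$

The factor $|x_2|$ is nonzero by (13) and cancels in (9), giving $h_{1i}\lesssim\nu/\delta$. Also $h_{2i}\lesssim\nu/\delta$. So column $i$ has the two required entries. $\square$

## Appendix B: Proofs of Cors. 1 & 2 and Thms. 2 & 3

*Proof of Cor. 1.* Let $\delta=C_1\varepsilon K^k\ell$, where $C_1\geq 2$ is a large constant. If $\delta>1$, the claim is trivial with $C=2C_1$. So assume $\delta\le1$, which also forces $\varepsilon\le1$.

Put $u=\sigma\{a:\operatorname{dist}(a,B)>\delta\}$. With probability $u^k$, all $k$ true atoms lie in this set, and then every code is $\delta$-blind. By (3) with $\tau=\eta^k/4$,

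$$u^k\le\frac{\eta^k}2+\frac{\eta^k}4+C'K^k\psi_d(C_1K^k\ell).$$

The last term is $O(C_1^{-1}\log C_1)$, uniformly in $K$. For large $C_1$ it is at most $\eta^k/4$, and so $u\le\eta$. $\square$

*Proof of Cor. 2.* Let $\gamma=d$ in (a) and $\gamma=d/2$ in (b). Choose $D'$ with $D<D'<d+\min(1,\gamma)/k$. Along a sequence $\varepsilon\to0$, the set $B$ has $\varepsilon$-nets of size at most $\varepsilon^{-D'}$.

Fix $R\ge1$ and $\delta\in(0,1]$. An exact code with $\sum_j|x_j|\le R$ rounds to an $R\varepsilon$-code in the net. For $\varepsilon<\delta$, a $2\delta$-blind code rounds to a $\delta$-blind one. Likewise, a code that is not $2\delta$-faithful rounds to one that is not $\delta$-faithful. By Thm. 1, the probability of the relevant event is at most

$$\tau+O\big(\varepsilon^{\min(1,\gamma)-k(D'-d)}\log(1/\varepsilon)\big).$$

Let $\varepsilon\to0$ and then $\tau\to0$, and take a countable union over $R$ and $\delta$.

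In case (b), almost surely every exact code is $\delta$-faithful for all $\delta$, so it is the true code. In case (a), almost surely every exact code uses some $\pm a_i$. Hence $\sigma(A\setminus(B\cup-B))^k=0$, and the claim follows because $B$ is closed. $\square$

*Proof of Thm. 2.* We push the atoms off $A$ in a common direction and arrange for the displacements to cancel. Each of the $k$ atoms supplies a $1/k$ share of the digits needed for the cancellation. Splitting digits in this way is a classical device for sums and products of fractal sets; see [16, Ch. 7].

*The direction.* Let $\Sigma=\{ca+c'a':a,a'\in A,\ c,c'\in\mathbb R\}$. Since $A=-A$ is compact and embedded, the closure of $\Sigma$ is contained in

$$\Sigma\cup\bigcup_{a\in A}(\mathbb Ra+T_aA).$$

Both sets are $C^1$ images of manifolds of dimension at most $2d+2<n$. So some unit vector $w$ lies at distance $\theta>0$ from $\Sigma$. Put $b(a,t)=(a+tw)/|a+tw|$. The vector $a+tw$ is at distance at least $\theta|t|$ from every line through a point of $A$. Hence

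$$\operatorname{dist}(b(a,t),A)\ge\frac{\theta|t|}{1+|t|}.\tag{16}$$

*The digits.* Fix integers $q_l\ge2$, and let $r_0=\delta$ and $r_l=r_{l-1}/q_l$. Given weights with $1/2<|g_i|\le1$, we construct numbers

$$u_i=p_i\delta+\sum_{\substack{1\le l\le L\\ l\equiv i\ (\mathrm{mod}\ k)}}\zeta_lr_l\qquad\text{such that}\qquad\Big|\sum_ig_iu_i\Big|\le\frac{r_L}2,\tag{17}$$

where $p_i$ and $\zeta_l$ are integers with $3\le|p_i|\le12k$ and $|\zeta_l|\le q_l$.

Take $p_i=6\operatorname{sign}(g_i)$ for $i<k$, and let $p_k$ be an integer nearest to $-\sum_{i<k}g_ip_i/g_k$. The residual is then at most $r_0/2$. At step $l$, choose the integer $\zeta_l$ that minimizes the residual. This reduces its bound from $r_{l-1}/2$ to $r_l/2$ and requires only $|\zeta_l|\le q_l$.

Let $E$ be the set of all numbers of the form displayed for $u_i$ in (17), over all $i$ and all integers within the stated bounds. The digit terms total at most $2\delta$, so $|u|\ge\delta$ for all $u\in E$.

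If $0<|c_i|\le1$ for all $i$, write $c_i=g_i2^{-j_i}$ with integers $j_i\ge0$ and $1/2<|g_i|\le1$. Then

$$\sum_ic_i\,(a_i+2^{j_i}u_iw)=y+\Big(\sum_ig_iu_i\Big)w.\tag{18}$$

*Part (a).* Take $L=k$ and $q_l=\lceil(\delta/\varepsilon)^{1/k}\rceil+1$. Then $r_L\le\varepsilon$ and $|E|=O((\delta/\varepsilon)^{1/k})$.

Let $B$ consist of $w$ and the atoms $b(a,2^ju)$, where $u\in E$, $0\le j\le\log_2(1/\varepsilon)$, and $a$ ranges over a minimal $2^j\varepsilon$-net of $A$. Its size is

$$O\Big(|E|\sum_j(2^j\varepsilon)^{-d}\Big)=O\big(\varepsilon^{-d}(\delta/\varepsilon)^{1/k}\big).$$

By (16), its distance from $A$ is at least $\theta\delta/2$.

If every $|c_i|\ge\varepsilon$, use (18) and round each $a_i$ to its net, at a cost of at most $\varepsilon$ per term. Otherwise, drop the terms with $|c_i|<\varepsilon$. Use any $u_i\in E$ for the other terms, round as before, and cancel the resulting multiple of $w$ with the atom $w$.

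*Part (b).* Take $\delta=1$, $L=\infty$ and $q_l=l+1$. Then $E$ is compact and the residual in (17) is zero.

Truncating after $J$ digits gives a $2r_J$-net of $E$ with $\exp((1+o(1))J\log J/k)$ points, while $\log(1/r_J)=(1+o(1))J\log J$. So $E$ has upper Minkowski dimension at most $1/k$. Let

$$B=\{\pm w\}\cup\bigcup_{j\ge0}\{b(a,2^ju):a\in A,\ u\in E\}.$$

The $j$th piece is a Lipschitz image of $A\times E$, uniformly in $j$, and lies within $O(2^{-j})$ of $\{\pm w\}$. Thus $B$ is compact, and its covering number at scale $\varepsilon$ is at most $\varepsilon^{-d-1/k-o(1)}$. It avoids $A$ by (16).

After rescaling the signal, (18) is an exact code when all $c_i\ne0$. If some $c_i=0$, the spare term cancels the multiple of $w$ as in part (a). $\square$

*Proof of Thm. 3.* Put $p=\eta^k/2$. An $\varepsilon$-code of an observation is a $2\varepsilon$-code of the underlying signal.

*Part (a).* We use two published bounds.

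- If membership in a family of sets with $P$ real parameters is a Boolean combination of $S$ polynomial inequalities of degree at most $G$, then the family has VC dimension at most $2P\log_2(8eGS)$ [17].
- For a family of VC dimension at most $D$ and $N\ge\max(D,8/p)$, the probability that some member of measure below $1-p$ contains all $N$ samples is at most $2(2eN/D)^D2^{-pN/2}$ [18].

The existence of a $2\varepsilon$-code is expressed by $O(m^k)$ inequalities between Gram determinants, of degree at most $2k+2$, with the $nm$ entries of $B$ as parameters. So $D=O(m\log(2m))$. With the stated probability, every dictionary that fits the observations gives a $2\varepsilon$-code to $y$ with probability at least $1-p$. Now apply Cor. 1.

*Part (b).* Let $\varepsilon'=\varepsilon+C_1N^{-\beta/d}$. We may assume $\varepsilon'\le1$. By the entropy bound for Hölder balls [19], the class $\mathcal F(\beta,R)$ has an $\varepsilon'$-net in Hausdorff distance whose size has logarithm $O((\varepsilon')^{-d/\beta})$. For large $C_1$, this is at most $pN/2$.

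If $B$ fits the observations, a nearest member $B'$ of the net codes all $N$ signals with error at most $(2+kR)\varepsilon'$ and coefficients bounded by $R$. A fixed $B'$ that fails to provide such a code with probability greater than $p$ passes this test with probability at most $e^{-pN}$. So with probability at least $1-e^{-pN/2}$, no such $B'$ passes.

Now replace $B'$ by an $\varepsilon'$-net of its atoms. This dictionary has $O((\varepsilon')^{-d})$ atoms and gives $O(\varepsilon')$-codes with probability at least $1-p$. By Cor. 1, $\operatorname{dist}(a,B)=O(\varepsilon')$ outside a set of $\sigma$-measure $\eta$.

*Optimality.* Let $S$ consist of the $kN$ atoms used in the sample and their negatives. Put $h=c_0N^{-1/d}$. Since $\sigma$ has a density, a small enough $c_0$ ensures that the $2h$-neighborhood of $S$ has $\sigma$-measure at most $1/2$.

Mollify, at scale $h/4$, the indicator of the points at distance at least $h/2$ from $S$, and multiply by $h^\beta$. The resulting function $f\geq0$ has bounded $C^\beta$ norm, vanishes on $S$, and equals $h^\beta$ at distance at least $h$ from $S$. For large $R$, the dictionary

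$$B=\{b(a,f(a)):a\in A\}$$

belongs to $\mathcal F(\beta,R)$. It contains $S$, so it codes all $N$ signals exactly with their true coefficients.

Let $a\in A$ be at distance at least $2h$ from $S$, and suppose that $\pm b(a',f(a'))$ is within $c_1h^\beta$ of $a$. By (16), $f(a')=O(c_1h^\beta)$, and hence $|a\mp a'|=O(c_1h^\beta)$. For small $c_1$, the point $a'$ is then at distance at least $h$ from $S$. This gives $f(a')=h^\beta$, a contradiction. Therefore $\operatorname{dist}(a,B)\gtrsim N^{-\beta/d}$ on a set of $\sigma$-measure at least $1/2$. $\square$
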